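\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,paralist,algorithm,algpseudocode,fullpage}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Optimal Approximation Ratios for Sparse Ridge Regression\\ in Terms of Sparse Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie and Deng bounded the approximation ratios of a greedy and a randomized algorithm for sparse ridge regression through the sparse eigenvalues of the model matrix. We determine the best guarantee of this kind. For an algorithm that selects $s\ge k$ features and competes with the best $k$, the optimal ratio is the value of a two-variable program in the first $s$ sparse eigenvalues. A fixed-size rounding of the perspective relaxation attains this ratio. The ratio equals the worst-case integrality gap for every $k$ and $s$, and improving on it is NP-hard. If $s=k$ and only the normalized $k$-sparse eigenvalue $\rho$ is bounded, the optimal ratio is $1+\rho^2/(4(1+\rho))$, and marginal screening already attains it. Its relative error is at most a quarter of the Xie--Deng greedy bound on every instance. We also show that the greedy algorithm cannot attain it.
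\end{abstract}

\noindent\textit{Approximation Algorithm, Hardness of Approximation, Integrality Gap, Ridge Regression, Sparse Eigenvalue}

\section{Introduction}

We study the sparse ridge regression problem
\begin{equation}
v^*=\min_{\bm\beta}\Big\{F(\bm\beta):=\frac1n\|\bm y-\bm X\bm\beta\|_2^2+\lambda\|\bm\beta\|_2^2:\ \|\bm\beta\|_0\le k\Big\},\tag{F0}\label{F0}
\end{equation}
with nonzero response $\bm y\in\R^n$, model matrix $\bm X=[\bm x_1,\dots,\bm x_p]\in\R^{n\times p}$, ridge parameter $\lambda>0$, and $1\le k\le\min\{n,p\}$. Its difficulty depends on how large the sparse eigenvalues of $\bm X$ are relative to the penalty. For $m\in[p]$, let
\[
\theta_m=\max_{|S|=m}\sigma_{\max}^2(\bm X_S),\qquad \rho_m=\frac{\theta_m}{n\lambda}.
\]
We ask which approximation ratio these numbers permit in polynomial time. To cover bi-criteria guarantees as well, we allow the output to use $s$ features, where $k\le s\le p$, and still compare it with $v^*$. The answer is
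\begin{equation}\label{Gamma}
\Gamma_{k,s}(\bm\rho)=\max_{c,t\ge0}\Big\{\phi_{s/k}(c,t):\ c+\frac mk\,t\le\rho_m,\ \forall m\in[s]\Big\},
\qquad
\phi_\gamma(c,t)=\frac{(1+c)(1+t)}{1+c+\gamma t}.
\end{equation}
The maximum runs over the lines that stay below the profile $m\mapsto\rho_m$.

\medskip
{\it Related Literature.}
The closest work is that of Xie and Deng \cite{XD}. Their Theorem 3 gives the greedy algorithm (forward selection) the ratio
\begin{equation}\label{XDratio}
R^{G}=(1+\rho_k)\Big(1-\frac{\underline\theta/(n\lambda)}{(1+\rho_1)(1+\rho_k)^2}\log\frac{p+1}{p+1-k}\Big),
\qquad \underline\theta=\min_{|T|\ge p-k+1}\sigma_{\min}(\bm X_T\bm X_T^\top).
\end{equation}
Their Theorem 5 concerns independent rounding of the perspective relaxation, for which Pilanci, Wainwright and El Ghaoui \cite{PWE} had given an additive bound. For unit columns it gives, with probability $1-\alpha$, at most $k+\sqrt{3k\log(2/\alpha)}$ features and the ratio
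\begin{equation}\label{XDrand}
1+\frac{\log(2n/\alpha)}{3n\lambda}+\frac{\sqrt{2\theta_k\log(2n/\alpha)}}{2n\lambda}.
\end{equation}

Other guarantees are of three types. The first is driven by the rank $r$ of $\bm X$. For instance, Yi and Li \cite{YL} recently obtained the ratio $k/(k-r+1)$ for $k\ge r$. Such bounds are incomparable with ours, which do not restrict the rank. The second type bounds the fraction of the gain $F(\bm0)-v^*$ that forward selection or marginal screening collects \cite{DK,EKDN}. Collecting the fraction $1/(1+\rho_k)$ translates into the ratio $1+\rho_k^2/(1+\rho_k)$ for \eqref{F0}. The third type matches $v^*$ with a support enlarged in proportion to a restricted condition number \cite{AS,LB}. Lin, Mirrokni and Woodruff \cite{LMW} showed, under a Small-Set Expansion Hypothesis, that no smaller power of the condition number suffices. For the related trace criterion of Bayesian design, Mussmann \cite{Mu} analyzed greedy selection through an analogue of $\rho_1$. To our knowledge, the optimal ratio for \eqref{F0} has not been determined, even as a function of $\rho_k$ alone.

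\medskip
{\it Approach and Contributions.}
Rounding a fractional solution adds a variance term to the objective. Our main observation is that, under a suitable fixed-size sampling scheme, each sparse eigenvalue bounds a weighted sum of this variance and the squared norm of the fitted signal. These bounds are the constraints of \eqref{Gamma}. They lead to the following results.
\begin{enumerate}[(i)]
\item Any fractional solution can be rounded to at most $s$ features at the cost of a factor $\Gamma_{k,s}(\bm\rho)$, with no condition on $\lambda$ (Theorem~\ref{thm:round}). The rounding does not use $\bm\rho$ and can be derandomized. For $s=k$ and $c_0=\min\{\rho_1,\rho_k/2\}$,
\begin{equation}\label{chain}
\Gamma_{k,k}(\bm\rho)-1\ \le\ \frac{c_0(\rho_k-c_0)}{1+\rho_k}\ \le\ \frac{\rho_k^2}{4(1+\rho_k)}\ \le\ \frac{R^G-1}{4}.
\end{equation}
\item The factor $\Gamma_{k,s}$ is the exact worst-case integrality gap (Theorem~\ref{thm:gap}). Unless $\mathrm P=\mathrm{NP}$, it also gives the exact polynomial-time threshold under any prescribed bounds on the profile (Theorem~\ref{thm:threshold}).
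\item In terms of $\rho_k$ alone, marginal screening is optimal among polynomial-time algorithms (Theorems~\ref{thm:screen} and~\ref{thm:threshold}). The worst-case relative error of the greedy algorithm is at least twice as large (Proposition~\ref{prop:greedy}).
\end{enumerate}

Section~\ref{sec:existing} examines the greedy guarantee and compares it with \eqref{Gamma}. Section~\ref{sec:alg} presents the two algorithms, Section~\ref{sec:lower} proves the matching lower bounds, and Section~\ref{sec:concl} concludes.

As for notation, $[p]=\{1,\dots,p\}$, vectors and matrices are bold, and a subscript $S$ restricts to the entries or columns in $S$. We write $\bm e_i$ for a standard basis vector, $\bm1_S$ for the indicator vector of $S$, $\mathbb I(\cdot)$ for the indicator of an event, and $\preceq$ for the semidefinite order.

\section{Investigating the Existing Guarantee}\label{sec:existing}

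\subsection{The Continuous Relaxation}

Let $\bm A=[\bm a_1,\dots,\bm a_p]=\bm X/\sqrt{n\lambda}$, so that $\rho_m=\max_{|S|=m}\sigma_{\max}^2(\bm A_S)$. On $Z_k=\{\bm z\in[0,1]^p:\sum_iz_i\le k\}$ define
\[
\bm\Sigma(\bm z)=\bm I+\sum_{i\in[p]}z_i\bm a_i\bm a_i^\top,\qquad
f(\bm z)=\frac1n\bm y^\top\bm\Sigma(\bm z)^{-1}\bm y,\qquad
\hat v=\min_{\bm z\in Z_k}f(\bm z).
\]
For any $S\subseteq[p]$, the same formulas with $\bm z=\bm1_S$ define $\bm\Sigma(S)$ and $f(S)$. We use the standard identity
\begin{equation}\label{ridge}
\min_{\bm g}\big\{\|\bm y-\bm M\bm g\|_2^2+\bm g^\top\bm K\bm g\big\}=\bm y^\top(\bm I+\bm M\bm K^{-1}\bm M^\top)^{-1}\bm y\qquad(\bm K\succ0).
\end{equation}
It shows that $f(S)$ is the minimum of $F$ over vectors supported in $S$, so $\hat v\le v^*$. By \cite[Theorem 2]{XD}, $\hat v$ is the value of the perspective relaxation. Since $Z_k$ is the convex hull of its binary points, $\bm\Sigma(\bm z)\preceq(1+\rho_k)\bm I$ on $Z_k$, and hence
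\begin{equation}\label{trivial}
\|\bm y\|_2^2\le(1+\rho_k)\,n\hat v .
\end{equation}

\subsection{The Greedy Algorithm}

We first bound the correction term in \eqref{XDratio}.

\begin{Proposition}\label{prop:XD}
Every instance satisfies $R^G\ge1+\rho_k^2/(1+\rho_k)$.
\end{Proposition}
\begin{proof}
The smallest eigenvalue of $\bm X_T\bm X_T^\top$ is at most its trace divided by $n$, so $\underline\theta\le(p-k+1)\theta_1/n$. The logarithm in \eqref{XDratio} is at most $k/(p+1-k)$. The product of these two bounds is $k\theta_1/n\le\theta_k$. Therefore $R^G\ge1+\rho_k-\rho_k/(1+\rho_k)$.
\end{proof}

The greedy algorithm starts from $S=\emptyset$ and adds, $k$ times, the feature that decreases $f$ most. Let $v^G$ be its final value. No sharper analysis of this algorithm can reach \eqref{chain}.

\begin{Proposition}\label{prop:greedy}
For every $\rho>0$, the supremum of $v^G/v^*$ over all $k$ and all instances with $\rho_k=\rho$ is at least $1+\rho^2/(2(1+\rho))$.
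\end{Proposition}
\begin{proof}
Let $k\ge2$, $\rho'=\rho(1-1/k)$, $D\in(\rho/(2+\rho'),\rho)$ and $t=\rho-D$. Then $D>t/(1+\rho')$. Take a unit vector $\bm y$ and vectors $\bm u_1,\dots,\bm u_k\perp\bm y$ with Gram matrix $\rho(\bm I-\bm1\bm1^\top/k)$. They sum to zero and have squared norm $\rho'$. Set
\[
\bm a_i=\sqrt{t/k}\,\bm y+\bm u_i,\qquad \bm a_{k+i}=\sqrt{D/k}\,\bm y\qquad(i\in[k]).
\]
Then $\bm A\bm A^\top=\rho\bm y\bm y^\top+\sum_i\bm u_i\bm u_i^\top\preceq\rho\bm I$, and the first $k$ columns show that $\rho_k=\rho$. Those columns also give $nv^*\le1/(1+t)$.

Suppose that only columns with index above $k$ have been selected. Adding another such column increases $1/(nf)$ by $D/k$. By a Schur complement, adding one of the first $k$ columns increases it by $t/(k(1+\rho'))$, which is smaller. Hence $nv^G=1/(1+D)$ and $v^G/v^*\ge(1+\rho-D)/(1+D)$. Let $k\to\infty$ and $D\to\rho/(2+\rho)$.
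\end{proof}

\subsection{Ratio Comparisons}

We also use definition \eqref{Gamma} for a vector of bounds $\bar{\bm\rho}\in[0,\infty]^s$ with at least one finite entry. The feasible set is then compact and contains the origin, so $1\le\Gamma_{k,s}(\bar{\bm\rho})<\infty$.

\begin{Proposition}\label{prop:closed}
The following hold.
\begin{enumerate}[(i)]
\item Every instance satisfies \eqref{chain}.
\item Let $\gamma=s/k$, and let $\bar\rho_k=\rho$ be the only finite bound. Then $\Gamma_{k,s}(\bar{\bm\rho})=1$ if $\gamma\ge1+\rho$, and otherwise
\begin{equation}\label{closed}
\Gamma_{k,s}(\bar{\bm\rho})=\bigg(\frac{2+\rho}{\sqrt{\gamma(1+\rho)}+\sqrt{2+\rho-\gamma}}\bigg)^2.
\end{equation}
\end{enumerate}
\end{Proposition}
\begin{proof}
(i) A feasible pair has $c\le\rho_1$ and $t\le\rho_k-c$. The function $\phi_1(c,t)=1+ct/(1+c+t)$ is nondecreasing in $t$, so it is at most $1+c(\rho_k-c)/(1+\rho_k)$. Over $c\in[0,\rho_1]$ this is largest at $c_0$. The other inequalities follow from $c_0(\rho_k-c_0)\le\rho_k^2/4$ and Proposition~\ref{prop:XD}.

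(ii) We have $\phi_\gamma(c,t)\le1$ whenever $\gamma\ge1+c$, which settles the first case. In the second case we may take $c=\rho-t$, because $\phi_\gamma$ is nondecreasing in $c$. Then
\[
\frac1{\phi_\gamma(\rho-t,t)}=\frac1{2+\rho}\Big(\frac{2+\rho-\gamma}{1+t}+\frac{\gamma(1+\rho)}{1+\rho-t}\Big)
\ge\frac{\big(\sqrt{2+\rho-\gamma}+\sqrt{\gamma(1+\rho)}\big)^2}{(2+\rho)^2}
\]
by the Cauchy--Schwarz inequality. Equality holds when $(1+\rho-t)/(1+t)=\sqrt{\gamma(1+\rho)/(2+\rho-\gamma)}$. The right side lies in $[1,1+\rho]$, so some $t\in[0,\rho/2]$ achieves it.
\end{proof}

The intermediate eigenvalues can matter. Let $k$ be a multiple of $4$, and let $\bm A$ consist of $k$ orthonormal columns and $k$ copies of a vector of squared norm $4/k$ orthogonal to them. Then $\rho_m=\max\{1,4m/k\}$ and $R^G\ge4.2$. The two middle terms of \eqref{chain} give the ratios $1.6$ and $1.8$. The constraint at $m=k/4$ gives $\Gamma_{k,k}(\bm\rho)\le1+\max_{c\in[0,1]}4c(1-c)/(5-3c)<1.31$.

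\section{Two Algorithms and their Approximation Ratios}\label{sec:alg}

\subsection{The Screening Algorithm based on Marginal Correlations}

Marginal screening \cite{FL} selects the $k$ features with the largest $|\bm x_i^\top\bm y|$. Together with a ridge fit on these features it takes $O(np+nk^2)$ operations, against $O(npk)$ for the greedy algorithm. The proof below is modeled on that of the Kantorovich inequality and gives the same constant.

\begin{Theorem}\label{thm:screen}
The set $S$ selected by marginal screening satisfies
\[
v^*\le f(S)\le\Big(1+\frac{\rho_k^2}{4(1+\rho_k)}\Big)\hat v .
\]
\end{Theorem}
\begin{proof}
Scale $\bm y$ to unit length, and let $\bm b=\bm A_S^\top\bm y$ and $t=\|\bm b\|_2^2$. By the choice of $S$, every $\bm z\in Z_k$ has $\bm y^\top\bm\Sigma(\bm z)\bm y\le1+t$. The Cauchy--Schwarz inequality then gives $n\hat v\ge1/(1+t)$. On the other hand,
\[
nf(S)=1-\bm b^\top(\bm I+\bm A_S^\top\bm A_S)^{-1}\bm b\le1-\frac t{1+\rho_k}.
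\]
Hence $f(S)/\hat v\le1+t(\rho_k-t)/(1+\rho_k)$, and $t(\rho_k-t)\le\rho_k^2/4$.
\end{proof}

\subsection{The Rounding Algorithm based on Fixed-Size Sampling}

To benefit from the whole profile and from $s>k$, we round a point of $Z_k$. Algorithm~\ref{alg} scales the point into inclusion probabilities and samples by Brewer's method \cite{Br}.

\begin{algorithm}[htbp]
\caption{Fixed-Size Rounding of $\bm z\in Z_k$ to $s$ Features}\label{alg}
\begin{algorithmic}[1]
\State If $\|\bm z\|_0\le s$, output $S=\supp(\bm z)$ and stop
\State Find $\tau$ such that the numbers $\pi_i=\min\{1,\tau z_i\}$ sum to $s$
\State Let $H=\{i:\pi_i=1\}$, $L=\{i:0<\pi_i<1\}$, $\ell=s-|H|$ and $T=\emptyset$
\For{$d=\ell,\ell-1,\dots,1$}
\State For $i\in L\setminus T$, let $\omega_i=d\pi_i/\sum_{j\in L\setminus T}\pi_j$ and $h_i=d(1-\omega_i)/(d-\omega_i)$
\State Draw $i\in L\setminus T$ with probability $q_i$ proportional to $\omega_i/h_i$, and add it to $T$
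\EndFor
\State Output $S=H\cup T$
\end{algorithmic}
\end{algorithm}

If $\|\bm z\|_0>s$, then $\tau$ exists by continuity, and $\tau\ge s/k$. The set $L$ is nonempty and $\sum_{i\in L}\pi_i=\ell$, so $1\le\ell\le s$. Inside the loop, $\sum_{j\in L\setminus T}\pi_j\ge\ell-|T|=d$. Thus $0<\omega_i\le\pi_i<1$ and $0<h_i\le1$.

The first lemma says that the sample has no more variance than sampling with replacement. Gabler \cite{Ga} proved this property for Sampford's design. We give a direct martingale proof for Brewer's method, in the spirit of the splitting method of \cite{DT}.

\begin{Lemma}\label{lem:sample}
The final set $T$ has $\ell$ elements and contains each $i\in L$ with probability $\pi_i$. Moreover, for every $\bm u\in\R^L$,
\begin{equation}\label{var}
\Var\Big(\sum_{i\in T}u_i\Big)\le\sum_{i\in L}\pi_iu_i^2-\frac1\ell\Big(\sum_{i\in L}\pi_iu_i\Big)^2 .
\end{equation}
\end{Lemma}
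\begin{proof}
For an intermediate set $T$, let $\bm\chi(T)=\bm1_T+\bm\omega\in\R^L$, where $\bm\omega$ vanishes on $T$, and $\bm\omega=\bm0$ if $|T|=\ell$. Then $\bm\chi(\emptyset)=\bm\pi_L$. Drawing $i$ multiplies every other $\omega_j$ by $(d-1)/(d-\omega_i)$, so it changes $\bm\chi$ by
\[
\bm\Delta=h_i(\bm e_i-\bm\omega/d).
\]
Since $q_ih_i$ is proportional to $\omega_i$ and $\sum_i\omega_i=d$, we have $\E[\bm\Delta\mid T]=\bm0$. With $\bar u=\bm\omega^\top\bm u/d$,
\[
\E[(\bm u^\top\bm\Delta)^2\mid T]=\sum_iq_ih_i^2(u_i-\bar u)^2\le\sum_iq_ih_i(u_i-\bar u)^2\le\sum_iq_ih_iu_i^2\le\sum_iq_iu_i^2,
\]
where the first and last inequalities use $h_i\le1$, and the middle one holds because $\bar u$ is the mean of $\bm u$ under the weights $q_ih_i$. Put $\bm\Psi(T)=\bm\chi(T)\bm\chi(T)^\top-\diag(\bm1_T)$. We have shown that the next set $T^+$ satisfies
\begin{equation}\label{mart}
\E[\bm\chi(T^+)\mid T]=\bm\chi(T),\qquad \E[\bm\Psi(T^+)\mid T]\preceq\bm\Psi(T).
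\end{equation}
For the final set this gives $\E\bm1_T=\bm\pi_L$ and $\E[\bm1_T\bm1_T^\top]-\bm\pi_L\bm\pi_L^\top\preceq\diag(\bm\pi_L)$. The variance in \eqref{var} is therefore at most $\sum_i\pi_iu_i^2$. Because $|T|$ is fixed, we may first subtract the constant $\sum_j\pi_ju_j/\ell$ from every $u_i$, which yields \eqref{var}.
\end{proof}

The next lemma produces the constraints of \eqref{Gamma}.

\begin{Lemma}\label{lem:trade}
For $\bm g\in\R^L$, let
\[
B=\sum_{i\in L}\pi_ig_i^2,\qquad \bm\mu=\sum_{i\in L}\pi_ig_i\bm a_i,\qquad V=\E\Big\|\sum_{i\in T}g_i\bm a_i-\bm\mu\Big\|_2^2 .
\]
Then $V+\frac ms\|\bm\mu\|_2^2\le\rho_mB$ for every $m\in[s]$.
\end{Lemma}
\begin{proof}
We first show that
\begin{equation}\label{trade}
V+\frac m\ell\|\bm\mu\|_2^2\le\rho_mB\qquad(m\in[\ell]).
\end{equation}
Let $D=\sum_{i\in L}\pi_ig_i^2\|\bm a_i\|_2^2$. Applying \eqref{var} to each of the $n$ coordinates gives $V+\|\bm\mu\|_2^2/\ell\le D$. Since $D\le\rho_1B$, this proves the case $m=1$. For $2\le m\le\ell$, let $T'$ be a uniformly random $m$-element subset of $T$. Then
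\begin{align*}
\rho_mB=\frac\ell m\,\rho_m\E\sum_{i\in T'}g_i^2
&\ge\frac\ell m\,\E\Big\|\sum_{i\in T'}g_i\bm a_i\Big\|_2^2\\
&=\frac{\ell-m}{\ell-1}D+\frac{m-1}{\ell-1}\big(V+\|\bm\mu\|_2^2\big)\ \ge\ V+\frac m\ell\|\bm\mu\|_2^2 .
\end{align*}
Here the first inequality is the definition of $\rho_m$. The next equality holds because $T'$ retains an element of $T$ with probability $m/\ell$ and a pair with probability $m(m-1)/(\ell(\ell-1))$. The last inequality uses the lower bound on $D$.

For $m\le\ell$, the lemma follows from \eqref{trade} and $\ell\le s$. For $\ell<m\le s$, we have $V+\frac ms\|\bm\mu\|_2^2\le V+\|\bm\mu\|_2^2\le\rho_\ell B\le\rho_mB$.
\end{proof}

We can now prove the main upper bound. Its first step is the usual bias--variance computation of Maurey's sampling argument; see \cite{SSZ}.

\begin{Theorem}\label{thm:round}
For every $\bm z\in Z_k$ and $k\le s\le p$, the output of Algorithm~\ref{alg} always has $|S|\le s$, and
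\[
\E\big[\bm\Sigma(S)^{-1}\big]\preceq\Gamma_{k,s}(\bm\rho)\,\bm\Sigma(\bm z)^{-1}.
\]
In particular, $\E f(S)\le\Gamma_{k,s}(\bm\rho)f(\bm z)$, which is at most $\Gamma_{k,s}(\bm\rho)v^*$ if $\bm z$ is optimal for the relaxation.
\end{Theorem}
\begin{proof}
Write $\Gamma=\Gamma_{k,s}(\bm\rho)\ge1$ and $\gamma=s/k$. If the algorithm stops in Step 1, then $\bm\Sigma(S)\succeq\bm\Sigma(\bm z)$ and the claim holds. Otherwise we proceed in two steps.
\begin{enumerate}[(1)]
\item In the notation of Lemma~\ref{lem:trade}, define $\bm M$ and the symmetric matrix $\bm K\succ0$ by $\bm M\bm g=\bm\mu$ and $\bm g^\top\bm K\bm g=B+V$ for all $\bm g$. Fix $\bm b\in\R^H$ and $\bm g\in\R^L$, and use the coefficients $\bm b$ on $H$ and $\bm g_T$ on $T$. By \eqref{ridge},
\begin{align*}
\E\big[\bm y^\top\bm\Sigma(S)^{-1}\bm y\big]
&\le\E\Big[\Big\|\bm y-\bm A_H\bm b-\sum_{i\in T}g_i\bm a_i\Big\|_2^2+\|\bm b\|_2^2+\sum_{i\in T}g_i^2\Big]\\
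&=\|\bm y-\bm A_H\bm b-\bm M\bm g\|_2^2+\|\bm b\|_2^2+\bm g^\top\bm K\bm g .
\end{align*}
Minimize over $\bm b$ and $\bm g$, again by \eqref{ridge}. For fixed $\bm z$ the argument applies to every $\bm y$, so
\[
\E[\bm\Sigma(S)^{-1}]\preceq\bm W^{-1},\qquad \bm W=\bm I+\bm A_H\bm A_H^\top+\bm M\bm K^{-1}\bm M^\top .
\]

\item It remains to prove $\bm\Sigma(\bm z)\preceq\Gamma\bm W$. Fix a unit vector $\bm u$. Let $\nu=\|\bm A_H^\top\bm u\|_2^2$, choose $g_i=\bm a_i^\top\bm u$, and set $t=B/\gamma$. We have $z_i\le1$ on $H$, $z_i=\pi_i/\tau\le\pi_i/\gamma$ on $L$, and $z_i=0$ elsewhere. Thus
\[
\bm u^\top\bm\Sigma(\bm z)\bm u\le1+\nu+t .
\]
If $B=0$, the right side is at most $\bm u^\top\bm W\bm u$. Otherwise set $c=V/B$. Since $\bm u^\top\bm\mu=B$, we have $\|\bm\mu\|_2\ge B$, and Lemma~\ref{lem:trade} gives $c+mt/k\le\rho_m$ for all $m\in[s]$. Hence $\phi_\gamma(c,t)\le\Gamma$, that is, $1+t\le\Gamma(1+\gamma t/(1+c))$. By the Cauchy--Schwarz inequality,
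\[
\bm u^\top\bm W\bm u\ge1+\nu+\frac{(\bm u^\top\bm M\bm g)^2}{\bm g^\top\bm K\bm g}=1+\nu+\frac{\gamma t}{1+c}\ge\frac{1+\nu+t}{\Gamma}.\qedhere
\]
\end{enumerate}
\end{proof}

Two remarks on Theorem~\ref{thm:round} are in order.
\begin{enumerate}[(i)]
\item For unit columns and $s=k$, \eqref{chain} bounds the relative error by $\frac1{n\lambda}\cdot\frac{\rho_k}{1+\rho_k}$. Compared with \eqref{XDrand}, there is no logarithm, no factor $\sqrt{\theta_k}$, and no violation of the sparsity constraint. The error decays as $\lambda^{-2}$ instead of $\lambda^{-1}$.
\item The proofs of Lemma~\ref{lem:trade} and Theorem~\ref{thm:round} use only the properties of $T$ stated in Lemma~\ref{lem:sample}.
\end{enumerate}

\subsection{Efficient and Deterministic Implementations}

Algorithm~\ref{alg} takes $O(p\log p+ps)$ operations, and the final ridge fit takes $O(ns^2)$. Its input can be computed without a conic solver. We use the Frank--Wolfe method and adapt its standard analysis \cite{Ja} to relative error.

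\begin{Proposition}\label{prop:FW}
For $\epsilon\in(0,1]$, a point $\bm z\in Z_k$ with $f(\bm z)\le(1+\epsilon)\hat v$ can be found, without knowing $\rho_k$, in $O\big(np(1+\rho_k)(\log(1+\rho_k)+1/\epsilon)\big)$ arithmetic operations.
\end{Proposition}
\begin{proof}
Starting from zero, we maintain a convex combination $(\bm b,\bm z,B)$ of triples $(\bm b',\bm1_{S'},\|\bm b'\|_2^2)$ with $\supp(\bm b')\subseteq S'$ and $|S'|\le k$. The Cauchy--Schwarz inequality gives $\sum_{i:z_i>0}b_i^2/z_i\le B$ and $\|\bm A\bm b\|_2^2\le\rho_kB$. Let $\bm r=\bm y-\bm A\bm b$ and $\Phi=\|\bm r\|_2^2+B$. Then $nf(\bm z)\le\Phi$ by \eqref{ridge}.

In each iteration, let $S'$ index the $k$ entries of $\bm A^\top\bm r$ largest in absolute value. Let $\bm b'$ equal $\bm A^\top\bm r$ on $S'$ and zero elsewhere, and put $B'=\|\bm b'\|_2^2$ and $G=B+B'-2\bm r^\top\bm A\bm b$. For every $\bm z'\in Z_k$,
\[
nf(\bm z')\ge2\bm y^\top\bm r-\bm r^\top\bm\Sigma(\bm z')\bm r\ge2\bm y^\top\bm r-\|\bm r\|_2^2-B'=\Phi-G .
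\]
So $G\ge\Phi-n\hat v$, and we may stop once $G\le\epsilon\Phi/(1+\epsilon)$. Otherwise we move toward $(\bm b',\bm1_{S'},B')$ with the best step $\alpha\in[0,1]$. The iteration costs $O(np)$, and $\Phi$ decreases by $\alpha G-\alpha^2\|\bm A(\bm b'-\bm b)\|_2^2$.

Since $\bm r^\top\bm A\bm b\le\sqrt{BB'}$, we have $G\ge(\sqrt{B'}-\sqrt B)^2$. Therefore
\[
\|\bm A(\bm b'-\bm b)\|_2^2\le\rho_k(\sqrt B+\sqrt{B'})^2\le Q:=(1+\rho_k)(2\sqrt\Phi+\sqrt G)^2 .
\]
The step $\alpha=G/(2Q)\le1$ gains at least $G^2/(4Q)$, which is increasing in $G$. With $C=36(1+\rho_k)$, the decrease is thus at least $e^2/(C\Phi)$ for every $e\in[0,\min\{G,\Phi\}]$.

Take $e=\Phi-n\hat v$. While $\Phi\ge2n\hat v$, each iteration multiplies $\Phi$ by at most $1-1/(4C)$. By \eqref{trivial}, this lasts $O(C\log(1+\rho_k))$ iterations. Afterwards $n\hat v/e$ grows by at least $1/(2C)$ per iteration, so $\Phi\le(1+\epsilon)n\hat v$ after $O(C/\epsilon)$ more. Finally, an iteration that does not stop has $G\ge\epsilon\Phi/2$ and gains at least $\epsilon^2n\hat v/(4C)$. At most $4C/\epsilon$ such iterations remain.
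\end{proof}

\begin{Proposition}\label{prop:det}
For rational data and fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds $S$ with $|S|\le s$ and $f(S)\le(1+\epsilon)\Gamma_{k,s}(\bm\rho)\hat v$.
\end{Proposition}
\begin{proof}
The function $f$ is convex, and \eqref{trivial} bounds $\hat v$ from below. The ellipsoid method \cite{GLS} therefore gives a rational $\bm z\in Z_k$ with $f(\bm z)\le(1+\epsilon)\hat v$ in polynomial time.

Run Algorithm~\ref{alg} while storing a distribution over the sets $T$. After each draw, consider the linear system in nonnegative weights on the current sets that fixes the total weight, $\E\bm\chi(T)$ and $\E\bm\Psi(T)$. Replace the distribution by a basic feasible solution, which is supported on $O(p^2)$ sets. The coefficients of the system and the probabilities $q_i$ depend only on $\bm\pi$ and the sets $T$, and have polynomial length. Each draw thus multiplies a common denominator of the weights by an integer of polynomial length, and the procedure runs in polynomial time.

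The replacements preserve the expectations of both quantities in \eqref{mart}. Hence the final distribution satisfies Lemma~\ref{lem:sample}, and so Theorem~\ref{thm:round}. Return the best set $H\cup T$ in its support.
\end{proof}

\section{Two Lower Bounds and the Optimality of the Ratios}\label{sec:lower}

\subsection{The Integrality Gap of the Relaxation}

\begin{Theorem}\label{thm:gap}
Fix $k\le s$ and $\bar{\bm\rho}\in[0,\infty]^s$ with a finite entry. Over all instances with $p\ge s$ and $\rho_m\le\bar\rho_m$ for $m\in[s]$, the supremum of $\min_{|S|\le s}f(S)/\hat v$ equals $\Gamma_{k,s}(\bar{\bm\rho})$.
\end{Theorem}
\begin{proof}
Theorem~\ref{thm:round} gives the upper bound. Conversely, let $(c,t)$ attain $\Gamma_{k,s}(\bar{\bm\rho})$. In $\R^{p+1}$ take $\bm y=\bm e_0$ and $\bm a_i=\sqrt{t/k}\,\bm e_0+\sqrt c\,\bm e_i$ for $i\in[p]$. Any $m$ columns have Gram matrix $c\bm I+(t/k)\bm1\bm1^\top$, so $\rho_m=c+mt/k\le\bar\rho_m$. A Schur complement gives
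\[
\frac1{nf(\bm z)}=1+\frac tk\sum_{i\in[p]}\frac{z_i}{1+cz_i}.
\]
At $\bm z=\bm1_S$ with $|S|\le s$, this is at most $1+(s/k)t/(1+c)$. At $\bm z=(k/p)\bm1$, it tends to $1+t$ as $p\to\infty$. The quotient is $\phi_{s/k}(c,t)$.
\end{proof}

\subsection{The Hardness of Approximation}

We now replace the fractional solution in the last proof by a sparse solution that is hard to find. The reduction starts from Smooth Label Cover. An instance consists of a regular graph $(\V,\mathcal E)$ and a map $\psi_{e,v}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\sigma:\V\to[R]$ satisfies $e=(u,v)$ if $\psi_{e,u}(\sigma(u))=\psi_{e,v}(\sigma(v))$.

\begin{Lemma}[\cite{GRSW}; see {\cite[Theorem 2.1]{BRS}}]\label{lem:SLC}
For all $\zeta,\xi>0$ there are integers $R,R'$ depending on $(\zeta,\xi)$, and $d$ depending only on $\zeta$, such that it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from instances in which every labeling satisfies less than a fraction $\zeta$ of the edges (NO). This holds for instances with the following properties.
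\begin{enumerate}[(i)]
\item For each $v$ and distinct $a,a'\in[R]$, at most a fraction $\xi$ of the edges $e$ at $v$ have $\psi_{e,v}(a)=\psi_{e,v}(a')$.
\item Every point has at most $d$ preimages under each $\psi_{e,v}$.
\item Any set of $\delta|\V|$ vertices spans at least $(\delta^2/2)|\mathcal E|$ edges.
\end{enumerate}
\end{Lemma}

Following \cite{GRSW,BRS}, let $\mathcal H$ be the subspace of all $\bm b=(\bm b_v)_{v\in\V}$, with $\bm b_v\in\R^R$, such that
\begin{equation}\label{cons}
\sum_{a\in\psi_{e,u}^{-1}(j)}b_u(a)=\sum_{a\in\psi_{e,v}^{-1}(j)}b_v(a)\qquad\text{for all }e=(u,v)\in\mathcal E,\ j\in[R'].
\end{equation}
If $\sigma$ satisfies all edges, then $(\bm e_{\sigma(v)})_v\in\mathcal H$. The next lemma is the decoding argument of \cite[Section 3.3]{BRS}, in the form that we need.

\begin{Lemma}\label{lem:decode}
For $\eta\in(0,1)$, take $\zeta=\eta^8/2^{10}$ and $\xi=\eta^8/(2^{14}d^4)$. In the NO case, every $\bm b\in\mathcal H$ with $\sum_v\|\bm b_v\|_2^2\le|\V|$ has $\|\bm b_v\|_\infty>\eta$ for at most $\eta|\V|$ vertices.
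\end{Lemma}
\begin{proof}
Suppose not. By Markov's inequality, the set $\V_0$ of vertices with $\|\bm b_v\|_\infty>\eta$ and $\|\bm b_v\|_2^2\le2/\eta$ has at least $\eta|\V|/2$ elements. It spans at least $\eta^2|\mathcal E|/8$ edges. For $v\in\V_0$, let
\[
C_v=\{a:|b_v(a)|\ge\eta/2\},\qquad C'_v=\{a:|b_v(a)|\ge\eta/(4d)\}.
\]
Then $1\le|C_v|\le8/\eta^3$ and $|C_v'|\le32d^2/\eta^3$. By property (i) and a union bound, at most $\xi(32d^2/\eta^3)^2|\mathcal E|=\eta^2|\mathcal E|/16$ edges $e$ have an endpoint $v\in\V_0$ for which $\psi_{e,v}$ is not injective on $C'_v$.

Let $e=(u,v)$ be any other edge inside $\V_0$. Choose $a$ with $|b_u(a)|>\eta$ and put $j=\psi_{e,u}(a)$. The other preimages of $j$ lie outside $C'_u$, so the left side of \eqref{cons} is at least $3\eta/4$ in absolute value. On the right side, at most one label lies in $C'_v$, and the others contribute at most $\eta/4$. Hence some $a'\in C_v$ has $\psi_{e,v}(a')=j$. Labeling each $v\in\V_0$ uniformly from $C_v$ therefore satisfies, in expectation, a fraction at least $(\eta^2/16)(\eta^3/8)^2=\zeta$ of all edges. This is a contradiction.
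\end{proof}

Lemma~\ref{lem:decode} still allows $\bm b$ to be sparse by concentrating on few vertices. To handle this, we hash the labels into buckets, as in linear sketching \cite{CCF}, and do so at many scales at once. The norm of $\bm b_v$ can be comparable to only one of these scales.

\begin{Lemma}\label{lem:subspace}
Fix $\delta\in(0,1)$. Given integers $k\ge1/\delta$ and $p\ge k/\delta$ and a rational basis of a subspace $\mathcal U\subseteq\R^p$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[YES:] There are a set $S$ with $|S|=k$ and $\bm w\in\mathcal U$ with $\|\bm1_S-\bm w\|_2^2\le\delta k$.
\item[NO:] Every $\bm w\in\mathcal U$ and every $T$ with $|T|\le k$ satisfy $\|\bm w_T\|_1\le\delta\sqrt k\,\|\bm w\|_2$.
\end{description}
\end{Lemma}
\begin{proof}
Choose an integer $J\ge(6/\delta)^4$, and let $m_j=J^{2j}$ for $j\in[J]$ and $\eta=1/(Jm_J)$. Take a Smooth Label Cover instance with the parameters of Lemma~\ref{lem:decode}. Let $\Omega=[m_J]^R$ and $N=|\Omega|$, which is a constant. The coordinates of $\R^p$ are the tuples $(j,v,\bm h,l)$ with $j\in[J]$, $v\in\V$, $\bm h\in\Omega$ and $l\in[m_j]$. Put $k=JN|\V|$, so that $k\ge J$ and $p\ge J^2k$. Let $\mathcal U$ be the image of $\mathcal H$ under the linear map
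\[
w(j,v,\bm h,l)=\sum_{a\in[R]}b_v(a)\Big(\mathbb I(h_a\equiv l \bmod m_j)-\frac1{m_j}\Big).
\]
A basis of $\mathcal U$ is computable in polynomial time.

In the YES case, take $\bm b_v=\bm e_{\sigma(v)}$ and $S=\{(j,v,\bm h,l):h_{\sigma(v)}\equiv l\bmod m_j\}$. Then $|S|=k$, and the entries of $\bm1_S-\bm w$ equal $1/m_j$. Thus $\|\bm1_S-\bm w\|_2^2=N|\V|\sum_j1/m_j\le k/J^2\le\delta k$.

In the NO case, let $\bm w\ne\bm0$ be the image of $\bm b$. Put $q_v=\|\bm b_v\|_2^2$, and scale so that $\sum_vq_v=|\V|$. Let $\bm w^{j,v}$ be the block of $Nm_j$ coordinates with given $(j,v)$. For fixed $l$ and uniform $\bm h$, the factors in parentheses are independent over $a$. They have mean zero, variance $(1-1/m_j)/m_j$ and fourth moment at most $1/m_j$. Hence
\[
\|\bm w^{j,v}\|_2^2=N(1-1/m_j)q_v,\qquad \|\bm w^{j,v}\|_4^4\le Nq_v\big(\|\bm b_v\|_\infty^2+3q_v/m_j\big).
\]
In particular, $k/2\le\|\bm w\|_2^2\le k$. Fix $T$ with $|T|\le k$. We divide the blocks into three classes and bound the contribution of each to $\|\bm w_T\|_1$.
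\begin{enumerate}[(1)]
\item Blocks with $\|\bm b_v\|_\infty>\eta$ or $q_v>Jm_j$. By Lemma~\ref{lem:decode} and Markov's inequality, they have at most $\sum_jNm_j|\V|(\eta+1/(Jm_j))\le2k/J$ coordinates. They contribute at most $\sqrt{2k/J}\,\|\bm w\|_2\le k\sqrt{2/J}$.
\item Other blocks with $q_v>m_j/J$. The intervals $(m_j/J,Jm_j]$ are disjoint, so each vertex has at most one such block. Their total squared norm is at most $N|\V|=k/J$, and they contribute at most $k/\sqrt J$.
\item The remaining blocks. The fourth powers of their entries sum to at most $k(\eta^2+3/J)\le4k/J$. By H\"older's inequality, they contribute at most $k(4/J)^{1/4}$.
\end{enumerate}
Altogether, $\|\bm w_T\|_1\le4J^{-1/4}k\le6J^{-1/4}\sqrt k\,\|\bm w\|_2\le\delta\sqrt k\,\|\bm w\|_2$.
\end{proof}

As in \cite{LMW}, our hard objective combines a positive semidefinite form, a ridge term and the all-ones direction. We use a projection in place of their graph Laplacian, and add a rank-one term that sets the slope of the profile.

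\begin{Theorem}\label{thm:hard}
Fix a rational $\gamma\ge1$ and $c,t,\epsilon>0$. It is NP-hard to find $\bm\beta$ with $\|\bm\beta\|_0\le\lceil\gamma k\rceil$ and $F(\bm\beta)\le(\phi_\gamma(c,t)-\epsilon)v^*$, even on instances with $p\ge\lceil\gamma k\rceil$ and
\[
\rho_m\le c+\frac{m-1}k\,t\qquad\text{for all }m\in[p].
\]
\end{Theorem}
\begin{proof}
Take an instance of Lemma~\ref{lem:subspace} with a small rational $\delta<\min\{1/\lceil\gamma\rceil,c/(2t)\}$. The orthogonal projection $\bm P$ onto $\mathcal U$ is rational and computable in polynomial time. Choose rationals $\alpha_0,\alpha_1>0$ of polynomial length with
\[
t':=k\alpha_0^2\in[(1-\delta)t,\,t],\qquad c':=\alpha_1^2\in[c-2t\delta,\,c-t\delta].
\]
Set $n=p+1$, $\lambda=1/n$, and
\[
\bm X=\begin{pmatrix}\alpha_0\bm1^\top\\ \alpha_1(\bm I-\bm P)\end{pmatrix},\qquad \bm y=\begin{pmatrix}1\\ \bm0\end{pmatrix}.
\]
Then $\rho_m\le c'+mt'/k\le c+(m-1)t/k$, because $1/k\le\delta$. For any $\bm\beta$, write $\bm w=\bm P\bm\beta$, $\bm u=\bm\beta-\bm w$ and $x=\alpha_0\bm1^\top\bm\beta$. We have
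\[
nF(\bm\beta)=(1-x)^2+Q,\qquad Q=\|\bm\beta\|_2^2+c'\|\bm u\|_2^2=\|\bm w\|_2^2+(1+c')\|\bm u\|_2^2 .
\]
In both cases below we use $\min_x\{(1-x)^2+x^2/\Lambda\}=1/(1+\Lambda)$ for $\Lambda>0$.

In the YES case, $\|(\bm I-\bm P)\bm1_S\|_2^2\le\delta k$. Every multiple $\bm\beta$ of $\bm1_S$ therefore has $Q\le(1+c'\delta)\|\bm\beta\|_2^2=x^2/\Lambda_1$, where $\Lambda_1=t'/(1+c'\delta)$. Hence $nv^*\le1/(1+\Lambda_1)$.

In the NO case, let $T=\supp(\bm\beta)$ have at most $\lceil\gamma k\rceil\le(\gamma+\delta)k$ elements. Splitting $T$ into $\lceil\gamma\rceil$ sets of size at most $k$ gives
\[
|\bm1^\top\bm\beta|\le\|\bm w_T\|_1+\|\bm u_T\|_1\le\sqrt k\,\big(\lceil\gamma\rceil\delta\|\bm w\|_2+\sqrt{\gamma+\delta}\,\|\bm u\|_2\big).
\]
By the Cauchy--Schwarz inequality, $x^2\le\Lambda_0Q$ with $\Lambda_0=t'\big(\lceil\gamma\rceil^2\delta^2+(\gamma+\delta)/(1+c')\big)$. Hence $nF(\bm\beta)\ge1/(1+\Lambda_0)$.

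As $\delta\to0$, the quotient $(1+\Lambda_1)/(1+\Lambda_0)$ tends to $\phi_\gamma(c,t)$, uniformly over the choices of $c'$ and $t'$. Fix $\delta$ so that it exceeds $\phi_\gamma(c,t)-\epsilon$. A vector $\bm\beta$ as in the theorem then has $nF(\bm\beta)<1/(1+\Lambda_0)$ exactly in the YES case.
\end{proof}

The upper and lower bounds now meet. Since $k$ is part of the input, we prescribe the eigenvalue bounds as a function of $m/k$.

\begin{Theorem}\label{thm:threshold}
Fix a rational $\gamma\ge1$ and a function $\bar\rho:[0,\gamma]\to[0,\infty]$ that is finite somewhere. Consider the instances with $s=\lceil\gamma k\rceil\le p$ and $\rho_{m(x)}\le\bar\rho(x)$ for all $x\in[0,\gamma]$, where $m(x)=\max\{1,\lceil xk\rceil\}$. Let
\[
\Gamma^*=\sup_{c,t\ge0}\big\{\phi_\gamma(c,t):\ c+xt\le\bar\rho(x),\ \forall x\in[0,\gamma]\big\}.
\]
For every $\epsilon>0$, a deterministic polynomial-time algorithm finds an $s$-sparse $\bm\beta$ with $F(\bm\beta)\le(\Gamma^*+\epsilon)v^*$ on all these instances. Unless $\mathrm P=\mathrm{NP}$, no such algorithm achieves $\Gamma^*-\epsilon$.
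\end{Theorem}
\begin{proof}
Since $\phi_\gamma(c,t)\le1+c$, we have $1\le\Gamma^*<\infty$. A pair feasible in \eqref{Gamma} satisfies $c+xt\le c+m(x)t/k\le\bar\rho(x)$, and $\phi_{s/k}\le\phi_\gamma$. Thus $\Gamma_{k,s}(\bm\rho)\le\Gamma^*$, and Proposition~\ref{prop:det} gives the algorithm.

If $\Gamma^*=1$, the instance $\bm X=\bm0$ excludes every smaller ratio. Otherwise choose a feasible pair with $\phi_\gamma(c,t)>\max\{1,\Gamma^*-\epsilon/2\}$, which forces $c,t>0$. Apply Theorem~\ref{thm:hard} with $\epsilon/2$. Its instances belong to the class, because $(m(x)-1)/k\le x$.
\end{proof}

The computations in Proposition~\ref{prop:closed} make three cases explicit.
\begin{enumerate}[(i)]
\item With $k$ features and $\rho_k\le\rho$, the threshold is $1+\rho^2/(4(1+\rho))$. Marginal screening attains it with no additional $\epsilon$.
\item With $k$ features, $\rho_1\le\kappa$ and $\rho_k\le\rho$, the threshold is $1+c(\rho-c)/(1+\rho)$, where $c=\min\{\kappa,\rho/2\}$.
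\item With $\lceil\gamma k\rceil$ features and $\rho_k\le\rho$, the threshold is \eqref{closed} for $\gamma<1+\rho$, and $1$ otherwise.
\end{enumerate}

\section{Conclusion}\label{sec:concl}

The program \eqref{Gamma} gives both the integrality gap and the polynomial-time approximation threshold of sparse ridge regression in terms of its first $s$ sparse eigenvalues. In this worst-case sense, no stronger tractable relaxation improves on the perspective relaxation unless $\mathrm P=\mathrm{NP}$. Better guarantees require further information, such as the rank of $\bm X$. Two questions are left open: the exact worst-case ratio of the greedy algorithm in terms of $\rho_k$, and the effect of also bounding $\rho_m$ for $m>s$.

\end{document}
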